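# Target-Only Losses for Bounded Data: Arbitrarily Small Bias with Two Candidates, and a Lower Bound for Monotone Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-of-$K$ (MoK) training scores a generator only through the distances from $K$ candidates to one target. Zhang et al. proved that every nontrivial loss of this kind has a data distribution that is not a stationary point. We ask how much bias this forces when the data lie in the unit ball of $\mathbb R^d$ and the generator may output any point of $\mathbb R^d$. We show that it forces no positive amount. For every $d$ and $\varepsilon>0$, a continuous loss of two distances has Wasserstein bias at most $\varepsilon$ on all such data. For every $d$, another loss of two distances has zero bias on all square-integrable densities on the ball: its infimum is not attained, but every minimizing sequence converges to the data. In contrast, for $d\ge4$ and every $K$, every continuous loss that is nondecreasing in each distance has bias at least $c\min\{1,d/K\}K^{-10/(d-3)}$ on some bounded density. The results concern global minimization of the expected loss, not gradient training.

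## 1. Introduction

MoK training draws $K$ independent candidates from a generator and penalizes the distance from the target to the nearest one. Its optimum is biased: it drops rare modes at small $K$ and flattens the distribution at large $K$ [1, 2, 3].

Zhang et al. [1, Thm. 1] showed that no other nontrivial function of the same $K$ distances makes every data distribution stationary. They concluded that matching the data requires further information, and their mirrored MoK supplies it through distances between model samples. However, their theorem does not bound the distance from the optimum to the data. Its proof also considers only generators supported on the atoms of the data.

In this paper, we study how far that theorem can be made quantitative for data in the unit ball. For monotone losses, which never penalize a candidate for moving closer to the target, we prove an explicit lower bound in every dimension $d\ge4$. For general losses, we show that no positive lower bound holds, already at $K=2$.

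The construction makes the generator supply the missing information itself. The loss rewards it for placing a tiny mass on finitely many distant points, which we call *beacons*. The choice of beacons announces a forecast, and the distances to them locate the target. A penalty involving only pairs of candidates keeps the beacons from misreporting.

Our contributions are:

- We give a closed-form convex loss with $K=2$ that recovers the exact weights of separated point modes, given lower bounds on their separation and masses (Prop. 1).
- We prove a bias lower bound for all continuous monotone losses, all $K$ and all $d\ge4$ (Thm. 1).
- For each $d$, we construct losses with $K=2$ that have arbitrarily small bias on all distributions on the ball (Thm. 2) and zero bias on square-integrable densities on it (Thm. 3). Both use generator mass outside the ball. One candidate does not suffice for either.

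## 2. Related work

**Bias of min-of-$K$.** Thiede and Brahma [2] and Bennett [3] describe the optimum of MoK itself. The closest work to ours is [1, Thm. 1]. It treats all target-only losses by reducing them, on equidistant atoms, to local scoring rules, among which only the log score is proper [4, 5]. Our results are compatible with that theorem, since they never require the data distribution itself to be stationary.

**Proper losses from samples.** The energy score is strictly proper with two samples, but it uses the distance between them [6]. On a finite space, Frongillo et al. [7] show that the divergences implementable with $K$ samples are the polynomials of degree at most $K$. This excludes the log score, which they recover with a Poisson sample size. MaxRL [8] truncates the series of the logarithm and approaches the log score as $K\to\infty$. We keep $K=2$ and use no distance between samples.

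**Tools.** Our beacons combine trilateration with the classical representation of polynomials as sums of ridge functions [9]. Their rigidity is an elementary relative of that of complete bipartite frameworks [10]. Thm. 2 uses one step of Blahut's iteration [11], and Thm. 3 builds on the quadratic score [6]. We prove the versions we need.

## 3. Analysis of target-only losses

### 3.1 Preliminaries

**Target-only losses.** Let $B$ be the closed Euclidean unit ball of $\mathbb R^d$, and let $p$ be a data distribution on $B$. A *target-only loss* is a continuous function $\ell:[0,\infty)^K\to\mathbb R$. Its expected value at a generated distribution $q$ is
$$L(q)=\mathbb E_{x\sim p}\,\mathbb E_{y_{1:K}\sim q}\;\ell(|x-y_1|,\dots,|x-y_K|),$$
with all draws independent. We call $\ell$ *monotone* if it is nondecreasing in each argument. Examples are MoK with any distance power, soft minima, and nonnegative combinations of the sorted distances.

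**Bias.** Let $q$ range over compactly supported distributions on $\mathbb R^d$, and let $W_1$ be the Wasserstein-1 distance. Define
$$\operatorname{bias}(\ell,p)=\sup\Big\{\limsup_i W_1(q_i,p)\;:\;L(q_i)\to\inf L\Big\}.$$
In particular, the bias bounds the distance from every minimizer to $p$. Allowing all $q$ with finite first moment and integrable loss gives the same value, because conditioning on a large ball changes $L$ and $W_1$ arbitrarily little.

**The $K=1$ case.** Here $L$ is linear in $q$, so some minimizing sequence consists of point masses. For $p$ uniform on $B$, we have $W_1(\delta_y,p)\ge\mathbb E|x|\ge1/2$. Every one-candidate loss therefore has bias at least $1/2$ on this density.

### 3.2 Analysis on separated modes

Equidistant atoms are the hard instance of [1]. They become easy once candidates may lie slightly off the atoms.

**Proposition 1 (Exact mode weights).** *Let $p=\sum_j m_j\delta_{x_j}$, with all $m_j\ge1/A$ and pairwise distances above $2\delta$. Put $\kappa(t)=A(1-t/\delta)_+$ and*
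$$\ell(t_1,t_2)=\tfrac12\min\{\kappa(t_1),\kappa(t_2)\}^2-\kappa(t_1)-\kappa(t_2).$$
*Then $L$ is convex and has a minimizer. Every minimizer puts mass exactly $m_j$ within distance $\delta$ of $x_j$.*

*Proof sketch.* Optimizing the radial profile of a mass $\pi\ge1/A$ around an atom leaves the cost $-\log\pi$ plus a constant. The details are in App. A.1. ∎

### 3.3 Limitations of monotone losses

The loss of Prop. 1 is not monotone when $A>1$. For monotone losses, a quantitative obstruction holds even with an unrestricted generator.

**Theorem 1 (Monotone losses are biased).** *There is an absolute constant $c>0$ such that, for every $d\ge4$, $K\ge1$ and monotone target-only loss, some bounded density $p$ on $B$ has a minimizer $q$ with*
$$W_1(q,p)\ \ge\ c\,\min\{1,d/K\}\,K^{-10/(d-3)}.$$

*Proof sketch.* The data consist of an atom and a spherical cap centered at it. We distinguish three cases by how $t\mapsto\ell(t,\dots,t)$ grows. In each, collapsing or shrinking the generator strictly improves every $q$ near $p$. App. A.2 gives the argument. ∎

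In particular, the worst-case bias is at least an absolute constant whenever $K\le d$. The bound must decay with $K$, as the remark in App. A.4 shows.

## 4. Two-candidate losses with beacons

**Motivation.** For a continuous function $f$, a finite measure $\sigma$ and a target $x$, call
$$\langle f\rangle=(f*\sigma)(x)=\int f(|x-y|)\,\sigma(dy)$$
a *reading*. For $\sigma=q$, we have $\langle f\rangle\langle g\rangle=\mathbb E[f(|x-y_1|)\,g(|x-y_2|)]$. Hence every polynomial $S$ of degree at most two in readings is the conditional mean, given $x$, of a two-candidate loss. We specify losses through $S$, so that $L(q)=\mathbb E_{x\sim p}S$.

**Construction.** The next lemma lets a reading return any prescribed polynomial of the target's position. Let $Q=[-2,2]^d$.

**Lemma 1 (Beacons).** *Let $F:\mathbb R^d\to\mathbb R^k$ be a polynomial map and let $R\ge2$. There exist $R'>R$, $C\ge1$, a compact set $Z$, a finitely supported distribution $\sigma^*$ on $Z$, a reading $\theta$, a vector $U$ of $k$ readings, and a quadratic form $P$ in finitely many readings, with the following properties.*

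*All functions read vanish outside $(R,R')$, and all distances from $B$ to $Z$ lie in $(R,R')$. For every finite measure $\sigma$ and every $x\in B$, with $M=\sigma(Z)$:*

*(a) $P\ge0$, $\ |U|_\infty\le CM$, and $M\le\theta\le M+\sqrt P$.*

*(b) If $\sigma=\sigma^*$, then $\theta=1$, $U=F(x)$ and $P=0$.*

*(c) For every $\eta>0$ there is $\lambda>0$, independent of $\sigma$, such that the set $E=\{x\in B:P\le\lambda M^2\}$ admits a map $T:E\to Q$ with*
$$|U-MF(Tx)|_\infty\le\eta M\quad\text{on }E.$$
*If $\operatorname{vol}(E)>\eta$, then $T$ can be taken to be the restriction of an isometry of $\mathbb R^d$.*

*Proof sketch.* The equation $P=0$ forces each group of beacons to appear at a single distance, and forces these distances to be those of one point $Tx$. If this happens on a set of positive volume, $T$ is an isometry. Compactness makes both facts robust (App. A.3). ∎

We apply the lemma to $\sigma=q/w$ for a small $w$, so that the beacons need only mass $w$. When several copies are used, the first has $R=2$ and each later $R$ equals the preceding $R'$. A copy then reads neither the other copies' beacons nor any mass in $B$. We also use the reading $\tau=\langle(t-2)_+\rangle$ of $q$, which satisfies
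$$\tau\ge\int(|y|-3)_+\,q(dy)\qquad(x\in B).\tag{1}$$

**Theoretical guarantee.**

**Theorem 2 (Arbitrarily small bias).** *For every $d\ge1$ and $\varepsilon>0$, there is a target-only loss with $K=2$ such that $\operatorname{bias}(\ell,p)\le\varepsilon$ for every distribution $p$ on $B$.*

*Proof sketch.* The negative logarithm of a positive kernel mean is a fixed square plus a concave function. The beacons announce a tangent line to that function, and a wrong tangent can only raise the loss. Two candidates thus simulate a smoothed likelihood, whose near-optima are close to $p$ (App. A.4). ∎

**Theorem 3 (Zero bias on densities).** *For every $d\ge1$, there is a target-only loss with $K=2$ such that every square-integrable density $p$ on $B$ satisfies*
$$\inf_qL(q)=-\int p^2\qquad\text{and}\qquad\operatorname{bias}(\ell,p)=0.$$
*The infimum is not attained.*

*Proof sketch.* The beacons announce a function $g$ and are charged its quadratic score $\int g^2-2g(x)$. By rigidity, they cannot beat the score of $p$. A second term makes the remaining mass agree with $g$ (App. A.5). ∎

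## 5. Conclusion

For data in a ball and an unrestricted generator, two target–candidate distances suffice to approximate every distribution and to identify every square-integrable density. In dimension at least four, no finite number of distances does so with a monotone loss. The impossibility theorem of [1] thus has a quantitative form under monotonicity and none in general. App. B lists what remains open.

## A. Proofs and derivations

### A.1 Details about Proposition 1

We first optimize around one atom and then across atoms.

**Step 1 (One atom).** Let $\pi_j=q(|y-x_j|<\delta)$ and $G_j(u)=q(\kappa(|y-x_j|)>u)$. The expected loss at $x_j$ is
$$\int_0^A\big(uG_j(u)^2-2G_j(u)\big)\,du,$$
which is convex in $q$. Subject to $G_j\le\pi_j$, the integrand is minimized by $G_j(u)=\min\{\pi_j,1/u\}$. Some measure of mass $\pi_j$ realizes this tail, because $\kappa$ maps $[0,\delta)$ bijectively onto $(0,A]$. The minimum is $\varphi(\pi_j)$, where
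$$\varphi(\pi)=\begin{cases}A^2\pi^2/2-2A\pi,&\pi\le1/A,\\-\log(A\pi)-3/2,&\pi\ge1/A.\end{cases}$$

**Step 2 (Allocation).** The function $\varphi$ is $C^1$ and strictly convex, and $m_j\varphi'(m_j)=-1$. The balls are disjoint, so $\sum_j\pi_j\le1$. Therefore
$$L(q)\ge\sum_jm_j\varphi(\pi_j)\ge\sum_jm_j\varphi(m_j)-\sum_j(\pi_j-m_j)\ge\sum_jm_j\varphi(m_j).$$
Equality forces $\pi=m$, and the profiles of Step 1 attain it. ∎

### A.2 Details about Theorem 1

Step 1 builds the data, Step 2 improves every nearby generator, and Step 3 passes to densities.

**Step 1 (The data).** Subtract a constant so that $\ell(0,\dots,0)=0$, and put $f(t)=\ell(t,\dots,t)$. Then
$$0\le f(\min_it_i)\le\ell(t_1,\dots,t_K)\le f(\max_it_i).$$
If $f(0.9)=0$, take $p$ uniform on $0.9B$. Then $\delta_0$ is a minimizer at distance at least $0.45$. So assume $f(0.9)>0$.

Define $a,s,u,h$ by
$$a=\tfrac14\min\{1,d/K\},\qquad s=ae^{-d},\qquad K(4u)^{d-1}=\frac s4,\qquad K\Big(\frac{16h}u\Big)^{(d-1)/2}=\frac{s^3h}8.$$
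Then $u<1/4$ and $h^{(d-3)/2}=8^{-d}s^{7/2}/(2K^{3/2})$. Using $s\ge e^{-d}/(4K)$ and $2\le2d/(d-3)\le8$ gives
$$(32e^{7/2})^{-8}K^{-10/(d-3)}\le h\le1/64.$$
It thus suffices to find a minimizer at distance above $ah$.

For $\rho\le1$, let $\nu_\rho$ be the law of $\rho\,(v,\sqrt{1-|v|^2})$, with $v$ uniform on the ball of radius $1/2$ in $\mathbb R^{d-1}$. This law lives on a cap of half-angle $30^\circ$. Projecting onto the first $d-1$ coordinates shows that
$$\nu_\rho(\text{any ball of radius }r)\le(2r/\rho)^{d-1}.\tag2$$
Put $p_\rho=a\delta_0+(1-a)\nu_\rho$. The convex hull of its support has diameter $\rho$.

**Step 2 (No nearby minimizer).** We find $\rho$ such that no $q$ with $W_1(q,p_\rho)\le ah$ is a minimizer. Projection onto the hull increases no distance to a point of the support, so it increases neither $L$ nor $W_1$. We may therefore assume that $q$ lives on the hull.

Apply Markov's inequality to an optimal coupling. It gives $q(|y|\ge\rho-h)\ge1-2a$. Hence the event
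$$\mathcal A=\{x=0,\ |y_i|\ge\rho-h\text{ for all }i\}$$
has probability at least $a(1-2a)^K\ge ae^{-4aK}\ge s$. Write $\Delta=f(0.6)$.

*Case 1: $\Delta<sf(0.9)$.* Take $\rho=1$. The support lies within $1/\sqrt3<0.6$ of $z=(0,\dots,0,1/\sqrt3)$. Thus $L(\delta_z)\le\Delta<sf(0.9)\le L(q)$, where the last inequality uses $\mathcal A$.

In the other two cases, $\Delta\ge sf(0.9)>0$.

*Case 2: $f(u)\ge(1-s/4)\Delta$.* Take $\rho=0.6$. All $K$ distances are at least $u$ on $\mathcal A$. By (2), the same holds when $x$ is on the cap, except with probability at most $K(4u)^{d-1}=s/4$. Thus
$$L(q)\ge(1-a+3s/4)(1-s/4)\Delta>(1-a)\Delta=L(\delta_0).$$

*Case 3: $f(u)<(1-s/4)\Delta$.* At most $1/h$ consecutive intervals of length $h$ cover $[u,0.6]$. So some $t\in[u,0.6]$ has $f(t+h)-f(t)\ge hs\Delta/4$. Take $\rho=t+2h<0.9$, and project each candidate radially onto the ball of radius $t$. The candidates stay in the hull.

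When $x=0$, no distance increases. On $\mathcal A$, the loss drops from at least $f(t+h)$ to $f(t)$. The expected gain is at least $hs^2\Delta/4$.

Now let $x$ be on the cap, and let $re$ be a candidate with $|e|=1$ and $r>t$. Then
$$|x-te|^2-|x-re|^2=(r-t)(2x\cdot e-r-t).$$
This is positive only if $x\cdot e>t$, which implies $|x-\rho e|<2\sqrt{\rho h}$. By (2) and $\rho\ge u$, some distance increases with probability at most $K(16h/u)^{(d-1)/2}=s^3h/8$. The loss then rises by at most $f(0.9)\le\Delta/s$. The expected rise is at most $hs^2\Delta/8$, so $L$ strictly decreases.

**Step 3 (Densities).** Take bounded densities $p_i$ on $B$ that converge to $p_\rho$ in $W_1$. By projection, it suffices to minimize over distributions on $B$. These form a compact set, on which $L$ is jointly continuous in the data and the generator. So each $p_i$ has a minimizer $q_i$, and a subsequence converges to a minimizer for $p_\rho$. By Step 2, $W_1(q_i,p_i)>ah$ for some $i$. ∎

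### A.3 Details about Lemma 1

Steps 1 and 2 give the construction and prove (a) and (b). Step 3 solves $P=0$, and Step 4 deduces (c).

**Step 1 (Beacon positions).** Let $D=\max\{2,\deg F\}$. Choose points $z_1,\dots,z_N$ whose norms satisfy $R_1>R+10$ and $R_{j+1}>R_j+10$. Place the first $2d$ on the $2d$ coordinate half-axes. While some nonzero polynomial of degree at most $D$ vanishes at all chosen points, add a point where it does not vanish. Each addition lowers the dimension of the space of such polynomials, so the process stops. Set $R'=R_N+10$.

Write $\omega=(x',s)\in\mathbb R^{d+1}$ and $\xi_j=(-2z_j,1)$. For $i\le D$, the powers $(\omega\cdot\xi_j)^i$ span the homogeneous polynomials of degree $i$ in $\omega$. Otherwise, a nonzero linear functional $\psi$ annihilates all of them. Then $\xi\mapsto\psi((\omega\cdot\xi)^i)$ is a nonzero homogeneous polynomial vanishing at every $\xi_j$. Substituting $\xi=(-2z,1)$ contradicts the choice of the $z_j$.

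Consequently, every polynomial $G$ of degree at most $D$ can be written as
$$G(\omega)=\frac1N\sum_jG_j(\omega\cdot\xi_j)$$
with univariate polynomials $G_j$. With $\phi_j(t)=t^2-R_j^2$, we also have
$$\phi_j(|x'-z_j|)=(x',|x'|^2)\cdot\xi_j.\tag3$$

**Step 2 (Readings).** Let $Z_j=\{y:\big||y|-R_j\big|\le3\}$ and $Z=\bigcup_jZ_j$. Choose continuous functions $\chi_j,\chi$ with values in $[0,1]$ such that:

- $\chi_j$ equals $1$ precisely on $[R_j-1,R_j+1]$ and vanishes outside $(R_j-2,R_j+2)$;
- $\chi$ equals $1$ on $[R_1-4,R_N+4]$ and vanishes outside $(R,R')$.

Define
$$\theta=\langle\chi\rangle,\quad a_j=N\langle\chi_j\rangle,\quad b_j=N\langle\chi_j\phi_j\rangle,\quad c_j=N\langle\chi_j\phi_j^2\rangle,\quad[G]=\sum_j\langle\chi_j\,(G_j\circ\phi_j)\rangle.$$
Let $\bar a$ be the mean of the $a_j$. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ with kernel $\{(\omega\cdot\xi_j)_j:\omega\in\mathbb R^{d+1}\}$. Set $U=[F(x')]$ coordinatewise, and
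$$P=(\theta-\bar a)^2+\sum_j(a_j-\bar a)^2+\sum_j(a_jc_j-b_j^2)+|\Pi b|^2+\big[s-|x'|^2\big]^2.\tag4$$

All five terms are nonnegative, the third by Cauchy–Schwarz. For $x\in B$, $\chi_j(|x-y|)>0$ implies $y\in Z_j$, which implies $\chi(|x-y|)=1$. Hence $\bar a\le M\le\theta$, and $|U|_\infty\le CM$ for some constant $C\ge1$. Since $\theta-\bar a\le\sqrt P$, this proves (a). With $\sigma^*=\frac1N\sum_j\delta_{z_j}$, identity (3) proves (b).

**Step 3 (Exact zeros).** Let $P_0$ be (4) with $M$ in place of $\theta$, so that $0\le P_0\le P$. It suffices to prove (c) for $P_0$. Both $P_0$ and $U$ depend only on $\sigma|_Z$, and they are homogeneous in it of degrees two and one. If $M=0$, take $T$ to be the identity. So assume that $\sigma$ is a probability measure on $Z$.

Suppose $P_0=0$ at $x$. We use the five terms in order.

- The first two give $a_j=1$ for all $j$. Since $\sum_j\sigma(Z_j)=1$, this forces $\sigma(Z_j)=1/N$ and $\chi_j(|x-y|)=1$ for $\sigma$-almost all $y\in Z_j$.
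- The third shows that $|x-y|$ equals a constant $t_j\in[R_j-1,R_j+1]$ on the support of $\sigma|_{Z_j}$.
- The fourth gives $\omega=(x',s)$ with $\phi_j(t_j)=\omega\cdot\xi_j$ for all $j$. Hence $[G]=G(\omega)$.
- The fifth gives $s=|x'|^2$.

Therefore $t_j=|x'-z_j|$ and $U=F(x')$. The bounds $t_j\le R_j+1$ for the beacons on the half-axes give $x'\in[-1,1]^d$.

Suppose now that $E_0=\{x\in B:P_0=0\}$ has positive volume. Two distinct points are equidistant from $x$ only for $x$ in a hyperplane. So each $\sigma|_{Z_j}$ is a single atom $\tilde z_j$, and
$$|x-\tilde z_j|^2=|x'-z_j|^2\qquad(x\in E_0).$$
Subtract the equation for $j=1$ from the others. The results are affine in $x$ and $x'$, and the vectors $z_j-z_1$ span $\mathbb R^d$. Thus $x'=Tx$ for one affine map $T$. The polynomial identity $|x-\tilde z_1|^2=|Tx-z_1|^2$ holds on a set of positive volume, hence everywhere. Its quadratic part shows that $T$ is an isometry.

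**Step 4 (Approximate zeros).** The pairs $(\sigma,x)$ form a compact set under weak convergence, and $P_0$ and $U$ are continuous on it. Consider the closed subset where $U$ is at sup-distance at least $\eta$ from $F(Q)$. By Step 3, $P_0$ is bounded below there by a positive constant. Any smaller $\lambda$ gives the first claim of (c).

Suppose the second claim fails for measures $\sigma_i$ and thresholds $\lambda_i\to0$, with sets $E_i$ of volume above $\eta$. Pass to a subsequence with $\sigma_i\to\sigma$, and let $E_0$ be the zero set for $\sigma$. Then $P_0$ and $U$ converge uniformly in $x$. Each neighborhood of $E_0$ in $B$ therefore contains $E_i$ for large $i$, so $\operatorname{vol}(E_0)\ge\eta$.

Let $T$ be the isometry from Step 3. The set
$$\{x\in B:\ Tx\in(-2,2)^d,\ |U(\sigma,x)-F(Tx)|_\infty<\eta/2\}$$
is such a neighborhood. Hence $T$ works for $\sigma_i$ when $i$ is large, a contradiction. ∎

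### A.4 Details about Theorem 2

Step 1 analyzes a smoothed likelihood. Steps 2–4 simulate it with two candidates.

Fix $\delta,\eta\in(0,1)$. Put $\kappa(t)=e^{-\min\{t,4\}/\delta}$ and $A=e^{4/\delta}$. The reading $\mu=\kappa*q$ lies in $[1/A,1]$. Let $\Phi(q)=-\int\log\mu\,dp$ and $\Phi^*=\inf\Phi$. By projection, this infimum may be taken over distributions on $B$.

**Step 1 (Near-optimal likelihood).** We show that $\Phi(q)+\mathbb E_p\tau\le\Phi^*+10\eta$ implies
$$W_1(q,p)\le\delta\big(1+d\log(3/\delta)+10\eta\big)+4\sqrt{5\eta}+10\eta.\tag5$$

The ball has a $\delta$-net of at most $(3/\delta)^d$ points. The uniform distribution on it gives $\Phi^*\le1+d\log(3/\delta)$.

Let $\gamma(dx,dy)=\kappa(|x-y|)\,\mu(x)^{-1}p(dx)\,q(dy)$. Its first marginal is $p$. Call the second $q'$. From $\mathrm{KL}(\gamma\,\|\,p\otimes q)\ge0$ we get
$$\int\min\{|x-y|,4\}\,d\gamma\le\delta\,\Phi(q).$$
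Moreover, $(\kappa*q')(x)/\mu(x)=\int\frac{dq'}{dq}(y)\,\gamma(dy\mid x)$. Jensen's inequality therefore gives
$$\mathrm{KL}(q'\|q)\le\Phi(q)-\Phi(q')\le10\eta.$$
By Pinsker's inequality, $q'$ and $q$ can be coupled to differ with probability at most $\sqrt{5\eta}$. Compose this coupling with $\gamma$. For $x\in B$, we have $|x-y|\le\min\{|x-y|,4\}+(|y|-3)_+$. Together with (1) and $\mathbb E_p\tau\le10\eta$, this yields (5).

**Step 2 (The loss).** By Arzelà–Ascoli, there are distributions $q_1,\dots,q_n$ on $B$ with the following property. For every $q$ on $B$, some $\mu_i=\kappa*q_i$ satisfies $|\log\mu_i-\log(\kappa*q)|\le\eta$ on $B$. Hence $\min_i\Phi(q_i)\le\Phi^*+\eta$ for every $p$.

The function $\psi(\mu)=-\log\mu-A^2\mu^2/2$ is concave on $[1/A,1]$. For $V\in\mathbb R^2$, write $V[\mu]=V^{(1)}\mu+V^{(2)}$. By Stone–Weierstrass, choose a polynomial map $F_i$ whose two coordinates are within $\eta$, on $Q$, of the slope and intercept of the tangent to $\psi$ at $\mu_i(x')$. For all $x'\in Q$ and $\mu\in[1/A,1]$,
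$$F_i(x')[\mu]\ge\psi(\mu)-2\eta,\qquad F_i(x')[\mu_i(x')]\le\psi(\mu_i(x'))+2\eta.\tag6$$

Take one copy of Lemma 1 for each $F_i$, read on $q/w$. Define
$$\Gamma=\sum_iP_i+\Big(\sum_i\theta_i-1\Big)^2,\qquad S=\frac{A^2}2\mu^2+\sum_iU_i[\mu]+\Lambda\Gamma+\tau.$$
This has degree two in readings. The constants $\Lambda$ and $w$ are fixed next.

**Step 3 (Lower bound for every $q$).** Apply Lemma 1(c) with tolerance $\eta$. If $x\in E_i$, then (6) gives $U_i[\mu]\ge M_i(\psi(\mu)-4\eta)$. If $x\notin E_i$, then $M_i\le\sqrt{\Gamma/\lambda_i}$ and $|U_i[\mu]|\le2C_iM_i$. Also, Lemma 1(a) gives $|\sum_iM_i-1|\le(n+1)\sqrt\Gamma$. Since $\psi$ is bounded,
$$\sum_iU_i[\mu]\ge\psi(\mu)-4\eta-C'\sqrt\Gamma$$
for a constant $C'$ independent of $q$, $x$ and $w$. Set $\Lambda=C'^2/(4\eta)$, so that $C'\sqrt\Gamma\le\eta+\Lambda\Gamma$. Then
$$L(q)\ge\Phi(q)+\mathbb E_p\tau-5\eta.\tag7$$

**Step 4 (Upper bound on the infimum).** For $q=(1-w)q_i+w\sigma_i^*$, we have $\Gamma=0$ and $U_i=F_i(x)$, and all other $U_j$ vanish. Also $|\mu-\mu_i|\le w$ and $\tau\le wR_i'$. By (6), one sufficiently small $w$ gives $S\le-\log\mu_i+3\eta$ for all $i$ and all $x\in B$. Thus $\inf L\le\Phi^*+4\eta$.

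By (7), every $q$ with $L(q)\le\inf L+\eta$ satisfies (5). No choice above depends on $p$. Taking $\delta$ and $\eta$ small makes the right side of (5) at most $\varepsilon$. ∎

**Remark.** The truncated logarithmic series of [7, 8] gives the monotone loss
$$(t_1-2)_++\sum_{k\le K}\frac1k\prod_{i\le k}\big(1-\kappa(t_i)\big).$$
Its conditional mean tends uniformly to $\tau-\log\mu$ as $K\to\infty$. By Step 1, the best worst-case bias of a monotone loss tends to zero with $K$ in each fixed dimension.

### A.5 Details about Theorem 3

Step 1 defines the loss. Steps 2 and 3 compute its infimum, and Step 4 identifies the limit of minimizing sequences.

Write $\|\cdot\|$ for the norm of $L^2(\mathbb R^d)$, and put $v=1/\operatorname{vol}(B)$. Cauchy–Schwarz gives $\|p\|^2\ge v$.

**Step 1 (The loss).** List the polynomials with rational coefficients as $f_1,f_2,\dots$, each infinitely often, and put $\bar f_n=f_n\mathbf 1_Q$. Let $\kappa_k(t)=(1-kt)_+$ and $\mu_k=\kappa_k*q$. For $k\le n$, choose a polynomial $f_{n,k}$ within $1/n$ of $\kappa_k*\bar f_n$ on $Q$.

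Take one copy of Lemma 1 for each $F_n=(f_n,f_{n,1},\dots,f_{n,n})$. Read it on $q/w_n$, where $w_n=1/(nR_n')$, and write $U_n=(u_n,u_{n,1},\dots,u_{n,n})$. Choose $\eta_n>0$ with
$$\eta_n\le\min\{1,\sqrt v\}/n,\qquad C_n\sqrt{\eta_n}\le1/n,$$
and let $\lambda_n$ be the corresponding threshold in (c). Put $\alpha_n=\|\bar f_n\|+2/n$ and $\Lambda_n=8C_n^2/(v\lambda_n)$. Define
$$H=\sum_{k\ge1}2^{-k}\Big(\mu_k-\sum_{n\ge k}u_{n,k}\Big)^2,$$
$$S=\sum_n\big(\alpha_n^2\theta_n^2-2u_n+\Lambda_nP_n\big)+\frac{12}v\sum_{n\ne n'}C_nC_{n'}\theta_n\theta_{n'}+H+\tau,$$
where the middle sum is over ordered pairs.

Every term has degree at most two in readings. On a bounded range of distances, only finitely many $n$ contribute and the sum over $k$ converges uniformly. So $S$ comes from a continuous loss $\ell(t_1,t_2)$, which depends only on $d$.

**Step 2 (Upper bound on the infimum).** Take indices $n\to\infty$ with $\|\bar f_n-p\|\to0$, and let $q=(1-w_n)p+w_n\sigma_n^*$. Lemma 1(b) gives
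$$S=\alpha_n^2-2f_n(x)+H+\tau,\qquad\tau\le1/n,$$
$$H\le\big(w_n+\|p-\bar f_n\|_{L^1}+1/n\big)^2+2^{-n}.$$
Hence $L(q)\to-\|p\|^2$.

**Step 3 (Lower bound with a remainder).** Let $q$ satisfy $L(q)<-\|p\|^2/2$, so that also $L(q)<-v/2$.

*One copy dominates.* Put $\beta_j=C_jM_j$ and $\Sigma=\sum_j\beta_j$, a finite sum. Let $n$ maximize $\beta_j$, and write $M=M_n$ and $\rho=\Sigma-\beta_n$. Since $S\ge-2\Sigma$, we have $\Sigma>v/4$. The middle term of $S$ is therefore at least
$$\frac{12}v\Big(\Sigma^2-\sum_j\beta_j^2\Big)\ge\frac{12}v\,\Sigma\rho\ge3\rho.$$
The copies other than $n$ contribute at least $-2\rho$ to the first sum. Thus
$$S\ge\alpha_n^2M^2-2u_n+\Lambda_nP_n+\rho+H+\tau.$$
In particular $S\ge-2C_nM$, which gives
$$C_nM>v/4.\tag8$$

*The beacons are rigid.* Let $E$ be the set of Lemma 1(c) for copy $n$. Outside $E$, (8) gives $\Lambda_nP_n\ge8C_n^2M^2/v\ge2C_nM\ge2u_n$. Hence
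$$L(q)\ge\alpha_n^2M^2-2\int_Eu_np+\rho+\mathbb E_p(H+\tau).\tag9$$
If $\operatorname{vol}(E)\le\eta_n$, then
$$2\int_Eu_np\le2C_nM\sqrt{\eta_n}\,\|p\|\le\alpha_nM\|p\|.$$
This would give $L(q)\ge-\|p\|^2/4$, contrary to the choice of $q$. So the map $T$ of (c) can be taken to be an isometry.

*The quadratic score.* Put $g=M\bar f_n\circ T$, so that $\alpha_nM=\|g\|+2M/n$. On $E$, we have $u_n\le g+\eta_nM\le g+M\|p\|/n$. Substituting into (9) yields
$$L(q)+\|p\|^2\ \ge\ \big(\alpha_nM-\|p\|\big)^2+2\Big(\|g\|\,\|p\|-\int_Egp\Big)+\frac{2M}n\|p\|+\rho+\mathbb E_p(H+\tau).\tag{10}$$
Every term on the right is nonnegative. With Step 2, this proves $\inf L=-\|p\|^2$.

**Step 4 (Minimizing sequences).** Along a minimizing sequence, (10) eventually applies and each of its terms tends to zero. We suppress the sequence index.

First, $M/n\to0$. By (8), no value of $n$ occurs infinitely often, so $n\to\infty$. Next, $\|g\|\to\|p\|$ and $\int_Egp\to\|p\|^2$. Cauchy–Schwarz gives $\|p\mathbf 1_E\|\to\|p\|$, and expanding the square gives $\|g-p\mathbf 1_E\|\to0$. Therefore
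$$\|g-p\|\to0\qquad\text{and}\qquad p(E)\to1.$$

Fix $k$. Since $T$ is an isometry, $M(\kappa_k*\bar f_n)(Tx)=(\kappa_k*g)(x)$. Once $n\ge k$, Lemma 1(a) and (c) give
$$\Big|\sum_{j\ge k}u_{j,k}-\kappa_k*g\Big|\le\rho+\frac{2M}n\quad\text{on }E.$$
Also, $\kappa_k*g\to\kappa_k*p$ uniformly. As $\mathbb E_pH\to0$, it follows that $\kappa_k*q\to\kappa_k*p$ in $p$-probability.

By (1), $\int(|y|-3)_+\,dq\to0$. The sequence is thus tight with uniformly integrable first moments, so it is relatively compact in $W_1$. Any limit point $q_\infty$ satisfies $\kappa_k*q_\infty=\kappa_k*p$ at $p$-almost every point, for all $k$.

Each $\kappa_k$ is a mixture of indicators of balls of radius at most $1/k$. By the Lebesgue differentiation theorem for measures, the normalized convolutions of a finite measure with $\kappa_k$ converge almost everywhere to the density of its absolutely continuous part. For $q_\infty$, this density therefore equals $p$ almost everywhere on $\{p>0\}$. Both measures have mass one, so $q_\infty=p$. This proves $\operatorname{bias}(\ell,p)=0$.

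Finally, a minimizer would have to equal $p$. But $p$ carries no beacons, so $L(p)\ge0>\inf L$. ∎

## B. Limitations and future work

Thms. 2 and 3 delimit what an impossibility theorem can say, and they are not training proposals. Their losses put very large weights on rare, distant candidates. Their constants come from compactness, and we prove nothing about variance or gradient dynamics. They also need a known bound on the radius of the data.

We do not know whether one target-only loss can have zero bias on all distributions on $B$, including singular ones. We also do not know whether two candidates suffice when the generator must stay inside $B$. Thm. 1 leaves open the case $d\le3$, and we do not claim that its rate in $K$ is sharp.
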